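\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{rmk}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\one}{\hat{1}}
\newcommand{\name}[1]{\emph{\textbf{(#1):}}}

\title{Global exponential attitude tracking of bounded feasible trajectories with two torques and a biased gyro}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A spacecraft with three control torques and a biased gyro can track an attitude trajectory globally and exponentially. This paper proves the same with two torques, provided that the inertia is known and the torque plane is not a circular section of the energy ellipsoid. One causal hybrid controller tracks, at a prescribed rate and from any initial condition, every feasible reference whose angular velocity and its first $k\geq1$ derivatives obey a known bound. No excitation is needed, and bounded gyro noise, bias drift and disturbances cause bounded errors. Without perturbations, a small initial error $s$ produces a transient of order $\sqrt{s}$ and a torque correction of order $s^{(k-1)/(2k)}$. The first order is optimal. The second is optimal among causal controllers that attain the first with the same decay rates. The sampling periods of the causal controller shrink with the error. An arbitrarily short preview of the reference keeps them away from zero and lowers the torque correction to order $\sqrt{s}$.
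\end{abstract}

\section{Introduction}
A spacecraft may have to follow a moving attitude with degraded hardware: its gyros drift, and an actuator can fail. Even with perfect hardware, continuous static feedback cannot stabilize an attitude globally \cite{bhat}. For quaternion feedback, the hysteresis of Mayhew, Sanfelice and Teel \cite{mayhew} overcomes this obstruction and prevents unwinding.

With three torques, gyro bias is well understood. Thienel and Sanner \cite{thienel} coupled a bias observer to a tracking law. Esp\'indola-L\'opez and Tang \cite{source} combined a contracting observer with the hysteresis of \cite{mayhew}. Their main theorem, the starting point of this paper, states that for a known inertia and a constant bias the attitude, velocity and bias errors converge exponentially from any initial condition. Other results give global exponential tracking on $SO(3)$ \cite{lee}, global finite-time tracking with a biased gyro \cite{guifinite}, and adaptive tracking from vector and biased gyro measurements \cite{vector}. All these controllers need three independent torques.

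With two torques the linearization at rest is not stabilizable. Controllability was characterized by Crouch \cite{crouch}, and small-time local controllability was studied by Kera\"i \cite{kerai}. Smooth static feedback cannot stabilize a constant attitude \cite{byrnes}. This task has been solved by discontinuous feedback \cite{krishnan}, locally and exponentially by time-varying feedback \cite{coron,morin}, and globally by switching or hybrid feedback \cite{casagrande,teel}.

Tracking is harder, because the linearization along a reference can gain and lose controllability as the reference starts, slows down or stops. Behal et al.\ \cite{behal} obtain convergence to a small neighborhood of the reference. For two internal torques, Gui, Vukovich and Xu \cite{guitwo} obtain ultimately bounded errors for all references, and asymptotic tracking for feasible references that satisfy persistence conditions. For a class of underactuated systems, Liz\'arraga \cite{lizarraga} showed that no continuous feedback of the state, the reference and time stabilizes all feasible trajectories. We know of no earlier two-torque controller that tracks all bounded feasible references exponentially, even with exact velocity measurements.

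This paper makes three contributions, all for a known inertia, exact attitude measurements, and a known bound on the reference velocity and its first $k\geq1$ derivatives. First, the conclusion of \cite{source} is obtained with two torques whose plane is not a circular section of the energy ellipsoid. It holds at any prescribed rate, uniformly over the feasible references, and with an input-to-state estimate for gyro noise, bias drift and disturbances (Theorem \ref{thm:main}). Second, the exponent $(k-1)/(2k)$ in the torque estimate is shown to be optimal among causal controllers with a transient of optimal order (Theorem \ref{thm:lower}). Third, any positive preview of the reference raises this exponent to $1/2$ (Theorem \ref{thm:preview}).

Several ingredients are borrowed. The observer is a variant of that in \cite{source}, the hysteresis is that of \cite{mayhew}, and the nominal law is a quaternion PD law analyzed with a cross term, as in \cite{wen}. Producing a missing torque by oscillation is the idea of \cite{coron,morin,martinez}, and sampled oscillating feedback appears in \cite{zuyev,zuyevdrift}. What is added here is the use of pulses with vanishing moments and an error-dependent duration, which makes their interaction with the unknown future reference negligible, together with the matching lower bound.

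Section 2 states the problem and Section 3 gives the observer. Section 4 treats the nominal law and a single pulse, and Section 5 proves the tracking theorems. Section 6 contains the lower bounds, and Section 7 concludes.

\section{Problem Formulation and Definitions}

\subsection{Spacecraft Rotational Dynamics}
Euclidean norms are written $|\cdot|$ and operator norms $\|\cdot\|$. The attitude is a unit quaternion $q=(q_0,q_v)\in\mathcal S^3$, and $\one=(1,0,0,0)$. For $y\in\R^4$ define the $4\times3$ matrix $J(y)$ by
\[
J(y)\omega=y\otimes(0,\omega)=(-y_v^T\omega,\ y_0\omega+y_v\times\omega).
\]
It is linear in $y$, and
\begin{equation}\label{eq:J}
J^T(y)y=0,\qquad \|J(y)\|=|y|,\qquad J^T(y)J(y')+J^T(y')J(y)=2(y^Ty')I .
\end{equation}
Let $M=M^T>0$ be the inertia, $A=M^{-1}$, and $p=M\omega$ the angular momentum in the body frame. The motion obeys
\begin{equation}\label{eq:plant}
\dot q=\tfrac12J(q)\omega,\qquad \dot p=f(p)+\tau+d,\qquad f(p):=p\times Ap ,
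\end{equation}
where $d$ is a disturbance. Note that $p^Tf(p)=(Ap)^Tf(p)=0$ and $|f(p)|\leq\|A\||p|^2$. We write $B(p,p')=f(p+p')-f(p)-f(p')$, which is bilinear.

The control torque $\tau$ lies in a subspace $\U\subseteq\R^3$. If $\U$ is a plane, choose an orthonormal basis $\beta_1,\beta_2$ of $\U$ that diagonalizes the restriction of $p^TAp$, with eigenvalues $\alpha_1\leq\alpha_2$. Put $n=\beta_1\times\beta_2$ and $\chi=\alpha_2-\alpha_1$. For $v=v_1\beta_1+v_2\beta_2$ and $m\in\R$,
\begin{equation}\label{eq:normal}
n^Tf(v+mn)=\chi v_1v_2+m\,\ell(v),\qquad \ell(v):=n^T(v\times An).
\end{equation}
Call $\U$ \emph{admissible} if $\U=\R^3$, or if $\U$ is a plane with $\chi>0$. The excluded planes are those that cut the energy ellipsoid $p^TAp=1$ in a circle. There are at most two of them unless $M$ is a multiple of $I$. Torques about two principal axes are admissible exactly when the two moments of inertia differ.

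For admissible $\U$ and $u\in\R^3$, let $a(u)=0$ if $\U=\R^3$, and otherwise
\[
a(u)=\sqrt{|n^Tu|/\chi}\;\big(\beta_1+\operatorname{sgn}(n^Tu)\beta_2\big).
\]
By \eqref{eq:normal}, for a constant $C$,
\begin{equation}\label{eq:a}
a(u)\in\U,\qquad u-f(a(u))\in\U,\qquad |a(u)|^2\leq C|u| .
\end{equation}

\subsection{Measurements}
The controller measures $q$ and
\[
\omega_g=\omega+b+r_g,\qquad \dot b=r_b .
\]
The signals $r_g$, $r_b$ and $d$ are measurable, and their norms never exceed a number $D\geq0$. Neither $D$ nor a bound on $b$ is known. The setting of the theorems in \cite{source} is $\U=\R^3$, $D=0$. Given a bias estimate $\hat b$, put $\tilde b=\hat b-b$ and $\hat\omega=\omega_g-\hat b$.

\subsection{Tracking Error Dynamics and Control Objectives}
Fix an integer $k\geq1$ and $L>0$. A reference is a pair $(q_d,\omega_d)$ on $[0,\infty)$ with $q_d\in\mathcal S^3$ and $\dot q_d=\frac12J(q_d)\omega_d$. Put $p_d=M\omega_d$ and $\tau_d=\dot p_d-f(p_d)$. The class $\mathcal R_k(L)$ consists of the references with $\omega_d\in C^k$ and
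\[
|\omega_d^{(i)}(t)|\leq L\quad(0\leq i\leq k),\qquad \tau_d(t)\in\U\qquad\text{for all }t\geq0 .
\]
The last condition is \emph{feasibility}. It says that the undisturbed spacecraft can perform the motion, and it is void when $\U=\R^3$.

Let $e=q_d^{-1}\otimes q$, let $h\in\{-1,1\}$ be a logic variable, and define
\[
y=he-\one,\qquad \tilde p=M(\omega-\omega_d),\qquad x=(y,\tilde p)\in\R^7,\qquad \tilde\tau=\tau-\tau_d .
\]
Then $|y|^2=2(1-he_0)\leq4$ and $|y_v|\leq1$. Since $\dot e=\frac12J(e)(\omega-\omega_d)+(0,e_v\times\omega_d)$, for constant $h$ we have
\begin{equation}\label{eq:error}
\dot x=F(t,x)+\iota(\tilde\tau+d),\qquad F(t,x)=\Lambda(t)x+Q(x),
\end{equation}
where $\iota u=(0,u)\in\R^4\times\R^3$ and
\[
\Lambda(t)x=\big(0,\ \tfrac12A\tilde p+y_v\times\omega_d,\ B(p_d,\tilde p)\big),\qquad
Q(x)=\big(\tfrac12J(y)A\tilde p,\ f(\tilde p)\big).
\]
The matrix $\Lambda$ is an affine function of $\omega_d$, so $\Lambda,\dots,\Lambda^{(k)}$ are bounded uniformly over $\mathcal R_k(L)$. The map $Q$ is quadratic, and we put $Q'(x,x')=Q(x+x')-Q(x)-Q(x')$. By \eqref{eq:J},
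\begin{equation}\label{eq:Q}
x^TQ(x)=0,\qquad Q(\iota a)=\iota f(a).
\end{equation}
Given $\lambda>0$, the objective is to make $x$ and $\tilde b$ decay like $e^{-\lambda t}$ when $D=0$, uniformly over $\mathcal R_k(L)$ and without using future values of the reference.

\section{Gyro Bias Observer}
The observer of \cite{source} needs a filtered quaternion $q_f$ that stays close to $q$, which ties its filter gain to the speed of the motion. We keep its form but hold $q_f$ constant between resets:
\begin{equation}\label{eq:obs}
\begin{gathered}
\hat b=\bar b-8\lambda J^T(q_f)q,\qquad \dot{\bar b}=4\lambda J^T(q_f)J(q)\hat\omega,\qquad \dot q_f=0,\qquad q_f(0)=q(0),\\
(\bar b^+,q_f^+)=(\hat b,q)\quad\text{when }q_f^Tq=\tfrac12 .
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:obs}
\name{Bias observer} Along any motion with locally bounded $\omega$, the resets do not accumulate, and
\begin{equation}\label{eq:bias}
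|\tilde b(t)|\leq e^{-2\lambda t}|\tilde b(0)|+\frac{4\lambda+1}{2\lambda}D .
\end{equation}
\end{lemma}
\begin{proof}
Between two resets $q$ moves a distance $1$, so $\int|\omega|\geq2$ over that interval. Hence the resets do not accumulate. Since $J^T(q)q=0$, they leave $\hat b$ unchanged. Between them,
\[
\dot{\tilde b}=4\lambda J^T(q_f)J(q)(r_g-\tilde b)-r_b .
\]
From \eqref{eq:J} and $q_f^Tq\geq\frac12$ we get $\frac12\frac{d}{dt}|\tilde b|^2\leq-2\lambda|\tilde b|^2+(4\lambda+1)D|\tilde b|$, which gives \eqref{eq:bias}.
\end{proof}

\section{Nominal Controller and Its Realization by Two Torques}
Fix a hysteresis half-width $\delta\in(0,1)$. The nominal torque correction, which in general is not in $\U$, is
\[
Kx=-\kappa^2y_v-\kappa\tilde p,\qquad \kappa>0 .
\]
Let $\alpha$ be the smallest eigenvalue of $A$ and $c_0=\min\{\delta,\alpha/(4+3\|A\|)\}$. Define
\[
V(x)=|y|^2+\tfrac12\xi^TA\xi+c_0\,y_v^T\sigma(\xi),\qquad \xi=\tilde p/\kappa,\qquad \sigma(\xi)=\frac{\xi}{\sqrt{1+|\xi|^2}} .
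\]

\begin{lemma}\label{lem:V}
\name{Nominal controller} There is $\kappa_0=\kappa_0(M,L,\lambda,\delta)$ such that the following hold for each $\kappa\geq\kappa_0$.
\begin{enumerate}
\item[(a)] There are $m_1,m_2>0$ with $m_1|x|\leq\sqrt{V(x)}\leq m_2|x|$. On the convex set $\{|y|\leq2\}$ the Hessian of $V$ is bounded and $|\nabla V(x)|\leq C|x|$.
\item[(b)] If $he_0\geq-\delta$, then $\nabla V(x)^T\big(F(t,x)+\iota Kx\big)\leq-6\lambda V(x)$.
\item[(c)] If $he_0\leq-\delta$, then replacing $h$ by $-h$ decreases $V$.
\end{enumerate}
\end{lemma}
\begin{proof}
The cross term has modulus at most $\frac{c_0}2(|y|^2+|\xi|^2)$. Since $c_0<1$ and $c_0\leq\alpha/4$, the function $V$ is equivalent to $|y|^2+|\xi|^2$, with constants independent of $\kappa$. The first two derivatives of $\sigma$ are bounded and $\nabla V(0)=0$. This proves (a).

Along $\dot x=F+\iota Kx$,
\[
\dot y=\tfrac\kappa2J(he)A\xi+(0,y_v\times\omega_d),\qquad \dot\xi=\kappa\big(f(\xi)-y_v-\xi\big)+B(p_d,\xi).
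\]
Below, $C'$ depends only on $M$ and $L$. From $y^TJ(he)=y_v^T$ and $(A\xi)^Tf(\xi)=0$,
\[
\frac{d}{dt}\Big(|y|^2+\tfrac12\xi^TA\xi\Big)\leq-\kappa\alpha|\xi|^2+C'|\xi|^2 .
\]
The Jacobian of $\sigma$ is symmetric, with eigenvalues in $[(1+|\xi|^2)^{-3/2},1]$, and $(1+|\xi|^2)^{-3/2}\geq1-\frac32|\xi|^2$. Using also $|y_v|\leq1$ and $|\sigma(\xi)|\leq|\xi|$,
\begin{align*}
\frac{d}{dt}\,y_v^T\sigma(\xi)
&\leq\kappa\Big(\tfrac32\|A\||\xi|^2-|y_v|^2+\tfrac32|\xi|^2+|y_v||\xi|\Big)+C'|y_v||\xi|\\
&\leq\kappa\Big(-\tfrac12|y_v|^2+\big(2+\tfrac32\|A\|\big)|\xi|^2\Big)+C'|y_v||\xi| .
\end{align*}
If $he_0\geq-\delta$, then $|y_v|^2=\frac12(1+he_0)|y|^2\geq\frac12(1-\delta)|y|^2$. Therefore
\[
\dot V\leq-\kappa\Big(\frac\alpha2|\xi|^2+\frac{c_0(1-\delta)}4|y|^2\Big)+C'(|y|^2+|\xi|^2),
\]
and (b) follows for large $\kappa$.

In (c), $|y|^2$ changes by $4he_0\leq-4\delta$, and the cross term changes by at most $2c_0\leq2\delta$.
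\end{proof}

Fix $\kappa\geq\kappa_0$ and an admissible $\U$. Unless stated otherwise, $C$ and the constants in $O(\cdot)$ now depend only on $M,\U,k,L,\lambda,\delta,\kappa$.

Let $\psi$ be the multiple of $\frac{d^k}{d\theta^k}[\theta(1-\theta)]^{k+2}$ normalized in $L^2(0,1)$. Both $\psi$ and $\psi'$ vanish at $0$ and $1$. Integration by parts gives
\begin{equation}\label{eq:psi}
\int_0^1\theta^i\psi(\theta)\,d\theta=0\quad(0\leq i<k),\qquad\text{while}\qquad\int_0^1\psi^2(\theta)\,d\theta=1 .
\end{equation}
The \emph{pulse} with command $u\in\R^3$ on $[t_*,t_*+T]$ is
\begin{equation}\label{eq:pulse}
\tilde\tau(t)=\frac1T\psi'(\theta)\,a+\psi^2(\theta)\big(u-f(a)\big),\qquad a=a(u),\qquad \theta=\frac{t-t_*}T .
\end{equation}
It takes values in $\U$ by \eqref{eq:a}. Its first term adds the oscillation $\psi a$ to the momentum. The resulting gyroscopic torque $\psi^2f(a)$ supplies the part of $u$ that the actuators cannot produce.

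\begin{lemma}\label{lem:pulse}
\name{One pulse} Let the reference be in $\mathcal R_k(L)$, let $0<T\leq1$, and apply \eqref{eq:pulse} with $h$ constant. Put $x_*=x(t_*)$ and $Z=|x_*|+|u|+D$. Then
\begin{gather}
|x(t)|\leq C(Z+|a|)\leq C(Z+\sqrt Z),\qquad t_*\leq t\leq t_*+T,\label{eq:crude}\\
\big|x(t_*+T)-x_*-T\big(F(t_*,x_*)+\iota u\big)\big|\leq CT\big(TZ(1+Z)^2+T^k|a|+D\big).\label{eq:fine}
\end{gather}
\end{lemma}
\begin{proof}
By \eqref{eq:Q}, $\frac d{dt}|x|\leq C|x|+|\tilde\tau|+D$ almost everywhere. By \eqref{eq:a}, $|a|\leq C\sqrt Z$ and $\int|\tilde\tau|\,dt\leq C(|a|+|u|)$. Gronwall's inequality gives \eqref{eq:crude}.

Put $w=x-\psi\,\iota a$, which equals $x$ at both ends of the interval. By \eqref{eq:Q} the terms $\psi^2f(a)$ cancel, and
\[
\dot w=\Lambda w+\psi\Lambda\iota a+G,\qquad G=Q(w)+\psi Q'(w,\iota a)+\psi^2\iota u+\iota d .
\]
Let $P=1+Z$. From \eqref{eq:crude} we obtain in turn
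\[
|w|\leq C\sqrt{ZP},\qquad |G|\leq CZP,\qquad |\dot w|\leq C\sqrt Z\,P^{3/2},\qquad |w-x_*|\leq CT\sqrt Z\,P^{3/2}.
\]
Replacing $w$ by $x_*$ in $G$ therefore changes $G$ by $O(TZP^2)$. Write $t^*=t_*+T$. Since $\int_0^1\psi=0$ and $\int_0^1\psi^2=1$,
\[
\int_{t_*}^{t^*}G\,dt=T\big(Q(x_*)+\iota u\big)+O(T^2ZP^2+TD).
\]
Let $\Phi$ be the transition matrix of $\Lambda$. Then $\Phi(t^*,t)=I+O(T)$ on the interval, and $\Phi(t^*,t_*)=I+T\Lambda(t_*)+O(T^2)$. Variation of constants yields
\begin{equation}\label{eq:voc}
x(t^*)=x_*+T\big(F(t_*,x_*)+\iota u\big)+g+O(T^2ZP^2+TD),\qquad
g=\int_{t_*}^{t^*}\psi\,\Phi(t^*,t)\Lambda(t)\iota a\,dt .
\end{equation}
Because $\partial_t\Phi(t^*,t)=-\Phi(t^*,t)\Lambda(t)$, the function $t\mapsto\Phi(t^*,t)\Lambda(t)$ has a $k$th derivative bounded by $C$. It differs from a polynomial of degree less than $k$ by $O(T^k)$. Hence \eqref{eq:psi} gives $|g|\leq CT^{k+1}|a|$.
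\end{proof}

\begin{rmk}[The duration of a pulse]
For a small error $s$, the useful effect of a pulse is of order $Ts$. Its coupling $g$ with the reference is of order $T^{k+1}\sqrt s$. This is why $T$ will be a small multiple of $s^{1/(2k)}$.
\end{rmk}

\section{Unwinding-Free Tracking Controller with Gyro Bias Estimation}
The observer \eqref{eq:obs} runs continuously. Start with $t_0=0$, and with $h=1$ if $e_0(0)\geq0$ and $h=-1$ otherwise. At each sampling time $t_j$ do the following.
\begin{enumerate}
\item If $he_0(t_j)\leq-\delta$, replace $h$ by $-h$.
\item Compute $\hat x_j=\big(y,\,M(\hat\omega-\omega_d)\big)$ at time $t_j$, and set $u_j=K\hat x_j$.
\item Set $\rho_0=|\hat x_0|$, or $\rho_j=\max\{|\hat x_j|,\ e^{-2\lambda T_{j-1}}\rho_{j-1}\}$ if $j\geq1$. With a parameter $\varepsilon\in(0,1]$, set
\begin{equation}\label{eq:T}
T_j=\varepsilon\min\{\rho_j^{1/(2k)},\ \rho_j^{-2}\}\ \text{ if }\rho_j>0,\qquad T_j=\varepsilon\ \text{ if }\rho_j=0 .
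\end{equation}
\item Until $t_{j+1}=t_j+T_j$, keep $h$ fixed and apply $\tau=\tau_d+\tilde\tau$, where $\tilde\tau$ is the pulse \eqref{eq:pulse} with command $u_j$.
\end{enumerate}
Like the controller of \cite{source}, this one reads only the current values of $q$, $\omega_g$, $q_d$, $\omega_d$ and $\dot\omega_d$. Define
\[
s=|x(0)|+|\tilde b(0)|,\qquad N(t)=s\,e^{-2\lambda t}+D,\qquad \gamma=\frac{k-1}{2k}.
\]

\begin{theorem}\label{thm:main}
\name{Global exponential tracking with two or three torques}
Let $\U$ be admissible, $k\geq1$, $L,\lambda>0$, $\delta\in(0,1)$ and $\kappa\geq\kappa_0$. For each sufficiently small $\varepsilon>0$ there is a constant $C_*$ with the following property. For every reference in $\mathcal R_k(L)$, every $q(0),\omega(0),b(0),\hat b(0)$ and every $D\geq0$, the closed-loop solution exists on $[0,\infty)$, and neither samples nor resets accumulate. The torque is continuous and lies in $\U$, the bias error satisfies \eqref{eq:bias}, and for all $t\geq0$
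\begin{align}
|x(t)|&\leq C_*\big(N(t)^{1/2}+N(t)\big),\label{eq:mainx}\\
|\tau(t)-\tau_d(t)|&\leq C_*\big(N(t)^{\gamma}+N(t)^{5/2}\big).\label{eq:maintau}
\end{align}
In particular, if $D=0$, then $|x(t)|\leq C_*(\sqrt s+s)e^{-\lambda t}$ and $h$ switches finitely often. If $\U=\R^3$, both right-hand sides can be replaced by $C_*N(t)$.
\end{theorem}
\begin{proof}
The proof has three steps. The first sets up an induction over the samples, the second closes it, and the third treats the times between samples.

\emph{Step 1: the induction hypothesis.} By Lemmas \ref{lem:obs} and \ref{lem:pulse}, the solution exists on each sampling interval. Let $x_j^-$ and $x_j$ be the errors at $t_j$ before and after the update of $h$. Put $W_j=\sqrt{V(x_j)}$, $a_j=a(u_j)$ and $Z_j=|x_j|+|u_j|+D$. For a constant $\eta\in(0,1]$ to be chosen, put $E_j=N(t_j)/\eta$. Then
\begin{equation}\label{eq:E}
E_{j+1}\geq e^{-2\lambda T_j}E_j\geq e^{-2\lambda}E_j .
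\end{equation}
We claim that
\begin{equation}\label{eq:claim}
\sqrt{V(x_j^-)}\leq E_j\qquad\text{for all }j .
\end{equation}
This holds for $j=0$ if $\eta\leq1/m_2$. Assume it up to the index $j$. By Lemma \ref{lem:V}(c), $W_i\leq E_i$ for $i\leq j$. In Steps 1 and 2 the constants do not depend on $\varepsilon$ or $\eta$.

Since $\hat\omega-\omega=r_g-\tilde b$, Lemma \ref{lem:obs} gives
\begin{equation}\label{eq:meas}
|\hat x_i-x_i|\leq CN(t_i)=C\eta E_i .
\end{equation}
Thus $|\hat x_i|\leq C_1E_i$ for $i\leq j$, with a constant $C_1$. The recursion for $\rho_j$ and \eqref{eq:E} give the first of the bounds
\begin{equation}\label{eq:three}
\rho_j\leq C_1E_j,\qquad Z_j\leq C(W_j+\eta E_j),\qquad T_j^k|a_j|\leq C\varepsilon\sqrt{E_jZ_j}.
\end{equation}
The second follows from \eqref{eq:meas} and $D\leq\eta E_j$. For the third, $a_j=0$ if $\rho_j=0$. Otherwise $T_j^k\leq\varepsilon\sqrt{\rho_j}$ and $|a_j|\leq C\sqrt{Z_j}$.

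\emph{Step 2: one sampling interval.} Let $\zeta\in(0,1]$ be a threshold, and require $\eta\leq\zeta$.

Suppose first that $W_j\leq\zeta E_j$. Then $Z_j\leq C\zeta E_j$. If $E_j\geq1$, then \eqref{eq:crude} gives $|x_{j+1}^-|\leq C\sqrt\zeta E_j$. If $E_j<1$, then $Z_j\leq C$, and \eqref{eq:fine} and \eqref{eq:three} give
\[
|x_{j+1}^-|\leq C\big(Z_j+\sqrt{E_jZ_j}\big)\leq C\sqrt\zeta E_j .
\]
Fix $\zeta$ so that $m_2C\sqrt\zeta\leq e^{-2\lambda}$ in both estimates. By \eqref{eq:E}, \eqref{eq:claim} then holds at $j+1$. From now on constants may depend on this fixed $\zeta$.

Suppose next that $\zeta E_j<W_j\leq E_j$. For small $\eta$, \eqref{eq:meas} gives $\rho_j\geq|\hat x_j|\geq\zeta E_j/(2m_2)$. Since $T_j\leq\varepsilon\min\{1,\rho_j^{-2}\}$, it follows that
\begin{equation}\label{eq:short}
T_j(1+E_j)^2\leq C\varepsilon .
\end{equation}
Also $Z_j\leq CE_j$ and $|u_j-Kx_j|+D\leq C\eta E_j$. Inserting these bounds and \eqref{eq:three} in \eqref{eq:fine},
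\[
x_{j+1}^--x_j=T_j\big(F(t_j,x_j)+\iota Kx_j\big)+O\big((\varepsilon+\eta)T_jE_j\big).
\]
In particular, by \eqref{eq:short},
\[
|x_{j+1}^--x_j|^2\leq CT_j^2E_j^2(1+E_j)^2\leq C\varepsilon T_jE_j^2 .
\]
After the update, $he_0(t_j)>-\delta$. Taylor's formula and Lemma \ref{lem:V}(a),(b) give
\[
V(x_{j+1}^-)\leq(1-6\lambda T_j)W_j^2+C(\varepsilon+\eta)T_jE_j^2 .
\]
Here $E_j\leq W_j/\zeta$. If $\varepsilon$ and $\eta$ are so small that $C(\varepsilon+\eta)\leq2\lambda\zeta^2$, the right-hand side is at most
\[
(1-4\lambda T_j)W_j^2\leq e^{-4\lambda T_j}E_j^2\leq E_{j+1}^2 .
\]
This proves \eqref{eq:claim}. The choices of $\zeta$, $\eta$ and $\varepsilon$ do not depend on the reference, the initial condition or $D$.

\emph{Step 3: all times.} Constants may now depend on $\varepsilon$ and $\eta$. By \eqref{eq:three} the $\rho_j$ are bounded. Suppose that $t_j\to t_\infty<\infty$. Either all $\rho_j$ vanish, or some $\rho_i>0$ and then $\rho_j\geq e^{-2\lambda t_\infty}\rho_i$ for $j\geq i$. In both cases \eqref{eq:T} bounds $T_j$ away from zero, a contradiction. Hence $t_j\to\infty$. The torque is continuous because $\psi$ and $\psi'$ vanish at the endpoints, and it lies in $\U$ by feasibility and \eqref{eq:a}.

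For $t\in[t_j,t_{j+1}]$ we have $Z_j+\rho_j\leq CN(t_j)\leq CN(t)$. Thus \eqref{eq:crude} gives \eqref{eq:mainx}. Since $|u_j|\leq C\rho_j$ and $|a_j|\leq C\sqrt{\rho_j}$,
\[
|\tilde\tau(t)|\leq C\Big(\frac{|a_j|}{T_j}+|u_j|\Big)\leq C\big(\rho_j^{\gamma}+\rho_j^{5/2}\big),
\]
which gives \eqref{eq:maintau}. If $\U=\R^3$, then $a_j=0$, and both $|x(t)|$ and $|\tilde\tau(t)|$ are at most $CZ_j$. Finally, a switch at $t_j$ requires $|x_j^-|^2\geq2(1+\delta)$. By \eqref{eq:claim} this is impossible once $N(t_j)$ is small.
\end{proof}

\begin{rmk}[Unwinding]
The initial value of $h$ gives $|y(0)|=2\sin(\varphi/4)$, where $\varphi\in[0,\pi]$ is the angle between the actual and desired attitudes. If $s+D$ is small, the error stays small and $h$ never switches, whichever of $\pm q(0)$ represents the attitude.
\end{rmk}

\begin{rmk}[A floor on the sampling period]
When $D=0$, the periods $T_j$ in general tend to zero. One may replace $\rho_j$ by $\max\{\rho_j,\rho_{\min}\}$ with $\rho_{\min}>0$, which keeps them away from zero along each solution. If $D$ is replaced by $D+\rho_{\min}$, the bound $\rho_j\leq C_1E_j$ persists with $C_1\geq1$. The same proof then gives \eqref{eq:mainx} and \eqref{eq:maintau}.
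\end{rmk}

If the reference is known slightly in advance, exact convergence does not need shrinking periods. Replace \eqref{eq:T} by $T_j=\varepsilon/\max\{1,\rho_j^2\}$, and use on the $j$th interval a profile $\psi_j$ from the nine-dimensional space
\[
\Psi=\{\theta^2(1-\theta)^2\pi(\theta):\ \pi\text{ a polynomial of degree at most }8\}.
\]
Require $\int_0^1\psi_j=0$ and $g=0$, where $g\in\R^7$ is the integral in \eqref{eq:voc} for $a=a(u_j)$. These are eight homogeneous linear equations, whose coefficients depend only on $u_j$, $T_j$ and the values of $\omega_d$ on $[t_j,t_{j+1}]$. Take a nonzero solution and normalize it by $\int_0^1\psi_j^2=1$.

\begin{theorem}\label{thm:preview}
\name{Tracking with preview} Under the hypotheses of Theorem \ref{thm:main} with $k=1$, suppose that at time $t$ the controller knows $\omega_d$ on $[t,t+T_p]$, for some $T_p>0$. For sufficiently small $\varepsilon\leq T_p$, the modified controller satisfies all conclusions of Theorem \ref{thm:main} with $\gamma$ replaced by $1/2$. Moreover, $T_j\geq1/\big(C_*(1+s+D)^2\big)$ for all $j$.
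\end{theorem}
\begin{proof}
All norms on $\Psi$ are equivalent, so $\psi_j$ and $\psi_j'$ are uniformly bounded. The proof of Lemma \ref{lem:pulse} applies with $g=0$ and gives \eqref{eq:fine} without the term $T^k|a|$. Apart from estimating that term, Steps 1 and 2 above use only $T_j\leq\varepsilon/\max\{1,\rho_j^2\}$. Hence \eqref{eq:claim} holds, and $\rho_j\leq CN(t_j)\leq C(s+D)$. This gives the lower bound on $T_j$. In Step 3 we now have $|a_j|/T_j\leq C(\rho_j^{1/2}+\rho_j^{5/2})$.
\end{proof}

\section{Optimality of the Estimates}
The square root in \eqref{eq:mainx} and the hypothesis on $\U$ are already forced by a reference at rest. Part (b) below is a version of the classical obstructions of \cite{crouch,kerai}, with a proof included for completeness.

\begin{lemma}\label{lem:rest}
\name{Limitations at rest} Let $\tau$ be any locally integrable torque in $\U$.
\begin{enumerate}
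\item[(a)] Let $\U$ be a plane. If $d=0$, $p(0)=sn$ with $s>0$, and $|p(t)|\leq P_0e^{-\lambda t}$, then $P_0^2\geq2\lambda s/\|A\|$. If $d=Dn$, then $\limsup_{t\to\infty}|p(t)|^2\geq D/\|A\|$.
\item[(b)] Let $\U$ be inadmissible and $d=0$. There are arbitrarily small $p(0)$ for which no torque gives both $p(t)\to0$ and $\int_0^\infty|p|\leq1/(9\|A\|)$. In particular, no controller satisfies \eqref{eq:mainx}.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) In the first case $s=-\int_0^\infty n^Tf(p)\leq\|A\|P_0^2/(2\lambda)$. In the second, $n^T\dot p\geq D-\|A\||p|^2$, so a smaller upper limit would force $n^Tp\to\infty$, a contradiction.

(b) If $\U$ is a plane with $\chi=0$, write $p=v+mn$. By \eqref{eq:normal}, $\dot m=m\,\ell(v)$. If $m(0)\neq0$ and $p$ is integrable, then $m$ does not tend to zero.

Otherwise $\U\subseteq\R\beta$ for a unit vector $\beta$. Write $p=\nu\beta+w$ with $w\perp\beta$. Since $f(\beta)\perp\beta$, we have $|\dot w-\nu^2f(\beta)|\leq3\|A\||p||w|$. Suppose both properties hold, and put $\mathcal I=\int_0^\infty\nu^2$ and $\bar w=\sup|w|$. Integrating from $t$ to $\infty$ gives $\bar w\leq\mathcal I|f(\beta)|+\bar w/3$. Hence
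\[
|w(0)+\mathcal If(\beta)|\leq\bar w/3\leq\mathcal I|f(\beta)|/2 .
\]
This forces $w(0)=0$ if $f(\beta)=0$, and $w(0)^Tf(\beta)\leq0$ otherwise. In either case arbitrarily small $p(0)$ violate the condition.
\end{proof}

The torque exponent of Theorem \ref{thm:preview} is therefore optimal for two torques. Indeed, at rest with $d=0$, the relations $p^Tf(p)=0$ and $p(t)\to0$ give $|p(t)|\leq\int_t^\infty|\tau|$. By (a), a bound $|\tau|\leq Ue^{-\lambda t}$ from $p(0)=sn$ needs $U^2\geq2\lambda^3s/\|A\|$.

The smaller exponent $\gamma$ in Theorem \ref{thm:main} is due to the motion of the reference. Fix $D=0$ and the initial state. A \emph{causal controller} is any rule that assigns to each reference a locally integrable torque in $\U$, such that references that agree on $[0,t]$ receive torques that agree almost everywhere on $[0,t]$. The rule may know the whole state and the bias, and it need not be continuous.

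\begin{theorem}\label{thm:lower}
\name{Torque needed by a causal controller} Let $\U$ be an admissible plane, $k\geq1$ and $L,\lambda,C_0>0$. There are $c,s_0>0$ with the following property. Let $0<s\leq s_0$, $\mu\in[0,\lambda]$, $D=0$, $q(0)=\one$ and $p(0)=sn$. Suppose that a causal controller achieves
\begin{equation}\label{eq:hyp}
|\tilde p(t)|\leq C_0\sqrt s\,e^{-\lambda t},\qquad |\tau(t)-\tau_d(t)|\leq Ue^{-\mu t}\qquad(t\geq0)
\end{equation}
for every reference in $\mathcal R_k(L)$ with $q_d(0)=\one$ and $\omega_d(0)=0$. Then, with $1/0=\infty$,
\[
U\geq c\,(s/\Theta)^{\gamma},\qquad \Theta=\min\Big\{\frac1{2\mu},\ \frac1\lambda\ln\frac1s\Big\}.
\]
\end{theorem}
\begin{proof}
We construct a reference that follows a delayed average of the velocity error, and so cancels the gyroscopic torque that the controller tries to produce.

Put $\bar t=\lambda^{-1}\ln(1/s)$ and $\Delta=(s/\Theta)^{1/(2k)}$, and suppose that $U<c\Delta^{k-1}$. In this proof constants depend only on $M,\U,k,L,\lambda,C_0$. We choose $c$ small first and $s_0$ small afterwards. For small $s$ we have $1/(2\lambda)\leq\Theta\leq\bar t$. Hence $\Delta\leq1$, and $s/\Delta^{k-1}\leq s/\Delta^k\leq\sqrt{s\bar t}$, which tends to zero with $s$.

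Write $p_d=v_d+m_dn$ and $\tilde p=v+\tilde mn$, with $v_d,v\in\U$. By \eqref{eq:normal}, feasibility means
\begin{equation}\label{eq:md}
\dot m_d=\chi v_{d,1}v_{d,2}+m_d\,\ell(v_d).
\end{equation}
Call a reference \emph{small} if it belongs to $\mathcal R_k(L)$, starts at $(\one,0)$, and satisfies
\begin{equation}\label{eq:small}
|v_d(t)|\leq C_0e^{2\lambda}\sqrt s\,e^{-\lambda t}.
\end{equation}
By Gronwall's inequality, \eqref{eq:md}, \eqref{eq:small} and $m_d(0)=0$ imply $|m_d|\leq Cs$. The reference at rest is small.

\emph{Step 1: a map on small references.} Take a small reference, and let $v$ be the response under the controller. By \eqref{eq:error}, \eqref{eq:hyp} and $|p_d|\leq C\sqrt s$,
\[
|\dot v|\leq(U+Cs)e^{-\mu t}\leq2c\Delta^{k-1}e^{-\mu t}
\]
for small $s_0$. Since $v(0)=0$, extending $v$ by zero to $t<0$ gives a Lipschitz function. Fix a smooth $\vartheta\geq0$ with support in $(1,2)$ and integral $1$, and let
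\[
\bar v(t)=\int_1^2\vartheta(\theta)\,v(t-\Delta\theta)\,d\theta .
\]
This function is smooth, vanishes on $[0,\Delta]$, and obeys the bound \eqref{eq:small}. Putting one derivative on $v$ and the others on $\vartheta$ gives the first of the estimates
\begin{equation}\label{eq:moll}
|\bar v^{(i)}|\leq Cc\Delta^{k-i}\leq Cc\quad(1\leq i\leq k),\qquad |v(t)-\bar v(t)|\leq Cc\Delta^ke^{-\mu t}.
\end{equation}
The second follows by integrating $\dot v$ over an interval of length at most $2\Delta$.

Define a new reference by exchanging the components of $\bar v$,
\begin{equation}\label{eq:swap}
v_d=\bar v_2\beta_1+\bar v_1\beta_2 ,
\end{equation}
and by solving \eqref{eq:md} and the kinematics from $m_d(0)=0$, $q_d(0)=\one$. Equation \eqref{eq:md} is linear in $m_d$, so the solution is global, and $|m_d|\leq Cs$. Each of $\dot m_d,\dots,m_d^{(k)}$ is a fixed polynomial without constant term in $m_d,v_d,\dots,v_d^{(k-1)}$. By \eqref{eq:small} and \eqref{eq:moll}, the new reference is in $\mathcal R_k(L)$ for small $c$ and $s_0$. We have defined a map $\mathcal T$ from small references to small references.

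\emph{Step 2: a reference that reacts to its own response.} If two small references agree on $[0,t]$, so do their responses, by causality. Their images under $\mathcal T$ then agree on $[0,t+\Delta]$. Iterate $\mathcal T$ from the reference at rest. By induction, the $i$th and $(i+1)$th iterates agree on $[0,i\Delta]$. For $i\Delta\geq\bar t$, the $i$th iterate is a small reference that satisfies \eqref{eq:swap} on $[0,\bar t]$, with $v$ its own response.

\emph{Step 3: the error cannot be removed.} For this reference, $m=m_d+\tilde m$ obeys \eqref{eq:md} with $v_d+v$ in place of $v_d$, and $m(0)=s$. Thus $|m|\leq Cs$ as well. Subtracting the two equations and using \eqref{eq:swap}, on $[0,\bar t]$ we get
\[
\dot{\tilde m}=\chi\big(v_1v_2+v^T\bar v\big)+O\big(s^{3/2}e^{-\lambda t}\big).
\]
Now $v_1v_2+v^T\bar v\geq-\frac12|v|^2+v^T\bar v\geq-\frac12|v-\bar v|^2$, and $\int_0^{\bar t}e^{-2\mu t}dt\leq\Theta$. By \eqref{eq:moll},
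\[
\tilde m(\bar t)\geq s-Cc^2\Delta^{2k}\Theta-Cs^{3/2}=(1-Cc^2)s-Cs^{3/2}.
\]
On the other hand, \eqref{eq:hyp} gives $|\tilde m(\bar t)|\leq C_0s^{3/2}$. For small $c$ and $s_0$ this is a contradiction.
\end{proof}

\begin{rmk}[The bounds match]
For this initial state, with $\hat b(0)=b$ and $s\leq1$, Theorem \ref{thm:main} gives \eqref{eq:hyp} with $C_0=2C_*$, $\mu=2\gamma\lambda$ and $U=2C_*s^\gamma$. If $k\geq2$, then $\Theta\leq1/(4\gamma\lambda)$, and Theorem \ref{thm:lower} shows that this $U$ is optimal up to a constant factor. If $k=1$, it gives $U\geq c$: the worst-case torque correction stays away from zero however small the initial error is. Taking $\mu=0$ shows that the exponent $\gamma$ cannot be raised even if the correction is not required to decay.
\end{rmk}

\section{Conclusions}
Global, unwinding-free exponential tracking with gyro bias estimation survives the loss of one control torque, provided that the remaining torque plane is admissible. One causal controller serves all feasible references with a given bound on the velocity and its first $k$ derivatives, and it tolerates bounded gyro noise, bias drift and disturbances. For a small initial error $s$, the missing torque costs a transient of order $\sqrt s$. With such a transient, the optimal exponent of $s$ in the torque correction is $(k-1)/(2k)$ without preview and $1/2$ with preview.

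As in \cite{source}, the inertia is known and the attitude is measured exactly. In addition, the gains here depend on the bound $L$. Without preview, exact convergence of our controller uses sampling periods that tend to zero. The torque estimate for large errors has not been optimized, and actuator saturation and numerical tuning are not treated.

\end{document}
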